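# An Equal-Area Law for Out-of-Distribution Generalization in Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel machine can generalize better when it is trained on a distribution other than the one it is tested on. Here we ask whether two distributions can each do this for the other, and more generally which distributions can help which. We show that the answer is governed by in-distribution learning curves alone. For targets averaged over the Gaussian process of the kernel and error measured by log loss, a training distribution can beat matched training only if its own learning curve encloses a larger area above its final value. The gain is at most the difference of the areas per sample. This law is rigorous for every kernel and sample size, with no assumption on the eigenfunctions. It has a converse: any decrease in area is realized by a chain of beneficial shifts. The logarithm is the only smooth error scale on which mutual benefit never occurs. For squared error the law holds asymptotically for continuous kernels on compact domains, and we find the order of its largest finite-sample violation. For noiseless interpolation with power-law learning curves, it implies that the value of a mismatched sample is at most the ratio of the two scaling exponents.

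## 1 Introduction

Training on the test distribution is often not the best use of a data budget. González and Abu-Mostafa [2] demonstrated this and called the best training distribution the *dual* of the test distribution. Canatar, Bordelon and Pehlevan [1] derived a replica formula for the out-of-distribution (OOD) error of kernel regression and used it to find beneficial training and test measures on real data. Later work showed that beneficial mismatch is generic for mixtures of tasks [3], and that mixing in shifted data can improve scaling laws [4].

If beneficial mismatch is common, can it run in a circle? Could $p$ be a better training distribution for $q$ than $q$ itself, while $q$ is better for $p$ than $p$ itself? Existing theories describe a shift through a quantity attached to the pair, such as an overlap matrix [1], a comparison of covariances [5, 6] or a transfer exponent [7]. They do not say whether the pairwise comparisons fit into one ordering.

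In this paper, we prove that they do. The ordering is given by the area between a distribution's own learning curve and the final value of that curve. This area has been proposed as a measure of the information a model absorbs [8], recently under the name excess description length [9]. Finzi et al. [10] use it as a heuristic estimate of epiplexity. They find empirically that epiplexity correlates with OOD performance, while stressing that it gives no guarantee. To our knowledge, no sharp inequality between this area and OOD error was known.

We prove such an inequality together with its equality cases and a converse. We apply it to optimized measures, squared error and scaling laws, and derive its counterpart for the formula of [1]. All proofs are in the Supplemental Information (SI).

## 2 OOD Generalization Error from In-Distribution Learning Curves

### 2.1 Problem setup

Let $K(x,x')=\Psi(x)^\top\Psi(x')$, where $\Psi$ is a measurable map into a separable real Hilbert space. Every input distribution $p$ is assumed to satisfy $0<\int K(x,x)\,dp<\infty$. Labels are $y=\bar f(x)+\epsilon$, with independent Gaussian noise of variance $\varepsilon^2>0$. The target $\bar f$ is a centered Gaussian process with covariance $K$.

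Kernel regression minimizes $\sum_i(f(x^i)-y^i)^2+\lambda\|f\|_{\mathcal H}^2$, and we take the optimal ridge $\lambda=\varepsilon^2$. Given a list $X$ of training inputs, the squared error at $x$, averaged over target and noise, is

$$
v_X(x)=\Psi(x)^\top G_X\Psi(x),\qquad G_X=\Big(I+\varepsilon^{-2}\sum_{x'\in X}\Psi(x')\Psi(x')^\top\Big)^{-1}.
$$

This is the posterior variance [11], so no estimator has smaller mean squared error. For $P$ independent training inputs from $p$ and a test distribution $q$, define

$$
E_P(p\to q)=\mathbb E_X\!\int v_X\,dq,\qquad L_P(p\to q)=\mathbb E_X\!\int\log\big(1+v_X/\varepsilon^2\big)\,dq .
$$

The first quantity is the generalization error of [1], averaged over targets. The second, the *log loss*, is twice the excess negative log-likelihood of the predictive distribution. We abbreviate $E_P(p)=E_P(p\to p)$ and $L_P(p)=L_P(p\to p)$.

To compare different budgets we also use a Poisson number of samples with mean $P$, and write $\mathcal L_P$ for the resulting log loss. The *areas* of the two learning curves are

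$$
A_P(p)=\sum_{k=0}^{P}\big[L_k(p)-L_P(p)\big],\qquad 
\mathcal A_P(p)=\int_0^P\big[\mathcal L_t(p)-\mathcal L_P(p)\big]\,dt .
$$

At a fixed sample size, $p$ *helps* $q$ if $L_P(p\to q)<L_P(q)$. For Poisson budgets, $(p,P)$ *helps* $(q,Q)$ if $\mathcal L_P(p\to q)<\mathcal L_Q(q)$.

The sign of a feature vector does not affect these errors, and inputs with zero feature carry no information. We therefore write $\mu\simeq\nu$ for two finite measures if $\int\varphi(\Psi)\,d\mu=\int\varphi(\Psi)\,d\nu$ for every bounded, measurable, even $\varphi$ with $\varphi(0)=0$.

### 2.2 Overview of the calculation

The cumulative log loss equals the expected log-determinant of the regularized Gram matrix. Its derivative with respect to the training distribution is the OOD log loss. Its second derivative is minus the quadratic form of the kernel $-\log(1-\rho^2)$, where $\rho(x,x')$ is the posterior correlation of two new labels. Expanding the logarithm writes this quadratic form as a sum of squares. The cumulative loss is therefore concave in the training distribution, and our law is its tangent inequality.

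This does not follow from the concavity of $\log\det$ on matrices, because the training distribution enters through a product measure. The closest results we know are the concavity of Poisson-sampled matroid rank [12] and the concavity of mutual information in the signal-to-noise ratios of fixed Gaussian channels [13]. Expanding a logarithm into powers of overlaps is a device from diluted spin glasses [14]. For general randomly sampled channels, concavity is false [15].

### 2.3 Main Result

**Proposition 1 (equal-area law).** *Consider any kernel and any distributions $p,q$ as in Section 2.1.*

*(a) For every integer $P\ge1$,*

$$
L_P(q)-L_P(p\to q)\;\le\;\frac{A_P(p)-A_P(q)}{P+1},\tag{1}
$$

*with equality if and only if $p\simeq q$.*

*(b) For all real $P,Q>0$,*

$$
\mathcal L_Q(q)-\mathcal L_P(p\to q)\;\le\;\frac{\mathcal A_P(p)-\mathcal A_Q(q)}{Q},\tag{2}
$$

*with equality if and only if $Pp\simeq Qq$.*

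*(c) We have $\mathcal A_P(p)>\mathcal A_Q(q)$ if and only if there is a finite chain*

$$
(p,P)=(p_0,P_0),\ (p_1,P_1),\ \dots,\ (p_m,P_m)=(q,Q),\qquad m\ge1,
$$

*in which each pair helps the next. The $p_i$ can be taken to be mixtures of $p$ and $q$.*

**Remark 1.** The area $\mathcal A_Q(q)$ increases continuously and strictly from $0$ to $\infty$ with $Q$ (SI.2). So there is one budget $Q^*$ with $\mathcal A_{Q^*}(q)=\mathcal A_P(p)$, and (2) gives $\mathcal L_P(p\to q)\ge\mathcal L_{Q^*}(q)$. *A mismatched sample is worth no more than the matched sample whose learning curve encloses the same area.* Equivalently, matched training is the unique way, up to $\simeq$, to reach a given test loss with the least area.

**Remark 2.** *Mismatch cannot help both ways.* For any cycle $p_1,\dots,p_n,p_{n+1}=p_1$, the areas in (1) cancel and

$$
\sum_i L_P(p_{i+1}\to p_i)\ \ge\ \sum_i L_P(p_i).\tag{3}
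$$

This is cyclic monotonicity in the sense of Rockafellar [16].

**Remark 3.** By part (c), the transitive closure of "helps" is exactly the ordering by area. Area thus plays the role that entropy plays for adiabatic accessibility in thermodynamics [17].

**Remark 4.** The chain rule for mutual information gives (2) with an extra term $P\mathcal L_P(p)/Q$ on the right. That bound is slack even when $(p,P)=(q,Q)$, so it does not exclude cycles. The extra term also diverges in the noiseless setting of Corollary 2(b).

## 3 Applications

### 3.1 Optimized training and test measures

Reference [1] optimizes the training measure for a fixed test measure, and the test measure for a fixed training measure. Proposition 1 constrains the target-averaged, log-loss versions of both problems.

A dual distribution that strictly improves on $q$ has larger area than $q$. Repeatedly passing to an improving dual can therefore never return to its starting point, and a maximizer of $A_P$ is its own dual. Moreover, (1) is exact to first order. For any distribution $r$ and $p_u=(1-u)q+ur$,

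$$
L_P(q)-L_P(p_u\to q)=\frac{A_P(p_u)-A_P(q)}{P+1}+O(u^2).\tag{4}
$$

Starting from matched training, steepest descent on the OOD loss is steepest ascent on the area.

For test shifts, let $\bar L_P=\frac1{P+1}\sum_{k=0}^PL_k$ be the mean height of a learning curve. Then (1) reads

$$
L_P(p\to q)-L_P(p)\ \ge\ \bar L_P(q)-\bar L_P(p).
$$

A test shift can lower the loss only if the new distribution has a lower mean learning curve.

Finally, [1] asks about ensembles of training and test distributions. If $(p,q)$ is any exchangeable random pair, (3) shows that $p$ helps $q$ with probability at most $1/2$, and that mismatch does not help on average.

### 3.2 Squared error

Let $\chi_P(q)=\varepsilon^2L_P(q)/E_P(q)\le1$. This factor depends only on the matched problem for $q$.

**Corollary 1.** *For all $p,q$ and $P\ge1$,*

$$
E_P(p\to q)\ \ge\ \chi_P(q)\,E_P(q)-\varepsilon^2\,\frac{A_P(p)-A_P(q)}{P+1}.\tag{5}
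$$

*If $K(x,x)\le s\varepsilon^2$ for all $x$, then $\chi_P(q)\ge\log(1+s)/s$. If $K$ is continuous on a compact metric space, then $\chi_P(q)\to1$ as $P\to\infty$.*

The last case includes Gaussian, Laplace and neural tangent kernels on the sphere, and any kernel on a finite dataset. For these kernels, no fixed cycle of distributions can gain a constant factor in squared error at every step as $P\to\infty$.

### 3.3 Scaling laws

In part (b) below we take $\varepsilon=\lambda=0$. Then $v_X(x)$ is the squared distance from $\Psi(x)$ to the span of the training features, and we use the geometric mean error

$$
g_P(p\to q)=\exp\Big(\mathbb E_X\!\int\log v_X\,dq\Big)\le E_P(p\to q),\qquad g_P(p)=g_P(p\to p).
$$

**Corollary 2.** *Fix $p,q$ and constants $c_p,c_q>0$, and let $P\to\infty$.*

*(a) Let $\varepsilon>0$ and let $K$ be continuous on a compact metric space. Suppose $E_P(p)\sim c_pP^{-\beta_p}$ and $E_P(q)\sim c_qP^{-\beta_q}$, with exponents in $(0,1)$. Then*

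$$
E_P(p\to q)\ge(1-o(1))\,c_qQ^{-\beta_q},\qquad\text{where}\quad \frac{\beta_qc_q}{1-\beta_q}Q^{1-\beta_q}=\frac{\beta_pc_p}{1-\beta_p}P^{1-\beta_p}.
$$

*In particular, if both exponents equal $\beta$, then $E_P(q)\le(1+o(1))\,E_P(p)^{\beta}E_P(p\to q)^{1-\beta}$.*

*(b) Let $\varepsilon=0$. Suppose $g_P(p)\sim c_pP^{-\beta_p}$ and $g_P(q)\sim c_qP^{-\beta_q}$, with positive exponents. Then*

$$
g_P(p\to q)\ \ge\ (1-o(1))\,(\beta_q/\beta_p)^{\beta_q}\,g_P(q).\tag{6}
$$

With noise and equal exponents, only a *harder* distribution can help at leading order. Without noise, only a distribution with a *steeper* curve can. In that case one sample from $p$ is asymptotically worth at most $\beta_p/\beta_q$ samples from $q$, whatever the prefactors and the overlap.

## 4 The Replica Formula: An Analytically Solvable Model

We next show that the formula of [1] obeys an exact equal-area law in squared error. Let $C_p=\int\Psi\Psi^\top dp$. In the notation of [1], $C_p=\Lambda$ and $C_q=\Lambda^{1/2}\mathscr O\Lambda^{1/2}$, where $\mathscr O$ is the overlap matrix. For a target $\bar f=\bar w^\top\Psi$ and $\lambda>0$, the formula is $\hat E_P(p\to q)=B+V$, with

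$$
B=\bar w^\top GC_qG\bar w,\qquad V=\frac{\gamma'}{1-\gamma}\big(\varepsilon^2+\bar w^\top GC_pG\bar w\big),\qquad G=\Big(I+\frac P\kappa C_p\Big)^{-1},
$$

$$
\kappa=\lambda+\operatorname{Tr}C_pG,\qquad\gamma=\frac P{\kappa^2}\operatorname{Tr}C_p^2G^2,\qquad\gamma'=\frac P{\kappa^2}\operatorname{Tr}C_qC_pG^2 .
$$

We treat these equations as a definition and make no claim about their accuracy.

**Proposition 2.** *(a) Take $\lambda=\varepsilon^2$ and average over targets, that is, replace $\bar w\bar w^\top$ by $I$. Then for all $P,Q>0$,*

$$
\frac{\hat E_Q(q)-\hat E_P(p\to q)}{\varepsilon^2+\hat E_Q(q)}\le\frac{\hat A_P(p)-\hat A_Q(q)}Q,
$$

*where*

$$
\hat A_P(p):=\int_0^P\log\frac{\varepsilon^2+\hat E_t(p)}{\varepsilon^2+\hat E_P(p)}\,dt=\operatorname{Tr}(G-I-\log G).
$$

*(b) Fix any target with $\|\bar w\|<\infty$, any budgets and any positive ridges. If training on $p$ gives a smaller bias $B$ on $q$ than training on $q$ does, then its mean estimator $(I-G)\bar w$ has strictly larger norm. The squared norm is the area of the in-distribution bias curve, plotted against $P/\kappa$, above its final value.*

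Part (b) shows that, for a single target, any cycle of beneficial shifts in the formula must involve the variance term. Such cycles exist: if $\bar w=0$ and $C_pC_q=0$, both OOD errors vanish.

The formula also indicates how close (6) can be to equality. Take diagonal covariances with eigenvalues $k^{-\alpha}$ for $p$, where $\alpha>1$, and $k^{-2}$ for $q$. In the noiseless limit of the target-averaged formula, $\hat E=\operatorname{Tr}C_qG$ and $\operatorname{Tr}(I-G)=P$. Riemann sums then give

$$
\frac{\hat E_P(p\to q)}{\hat E_P(q)}\to\Big(\frac{2}{\alpha\sin(\pi/\alpha)}\Big)^2 .
$$

Here $\beta_p=\alpha-1$ and $\beta_q=1$, so the constant in (6) is $1/(\alpha-1)$. The two expressions are tangent at $\alpha=2$, and equal about $0.59$ and $0.5$ at $\alpha=3$.

## 5 Further Results

Two further results in the SI show that the choice of loss in Proposition 1 is forced and that the finite-sample factor in Corollary 1 has the right order.

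- In SI.5, we replace the logarithm by any continuously differentiable function of $v_X(x)$. Unless it is an affine function of $\log(\varepsilon^2+v_X(x))$, there are two distributions that help each other at any prescribed sample size.
- In SI.6, we study kernels with $K(x,x)\le s\varepsilon^2$. As $s\to\infty$, the largest factor by which every step of a cycle can reduce squared error is $\Theta(\sqrt s)$ for pairs and $\Theta(s/\log s)$ for cycles of unrestricted length.

## 6 Discussion

The overlap matrix of [1] describes what a particular shift does. We have shown that all shifts obey a common constraint that involves no overlap. Two in-distribution learning curves, each computed without access to the other distribution, can certify that a source will not beat matched training. For kernel machines this gives the empirical observation of [10] an exact form: larger area is necessary for one beneficial shift and sufficient for a chain of them.

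The theory has several limitations. It averages over targets, and for a single target we obtain a law only for the replica bias. Larger area does not guarantee help in one step, since the two distributions may have orthogonal features, and the budgets along the chain in Proposition 1(c) may vary. The law also does not extend to all Bayesian models: the binary channels of Kireeva and Mourrat [15, Section 2] give two inputs that help each other in log loss after one sample. Whether an approximate law holds for networks that learn features remains open.

---

# Supplemental Information

Except in SI.4 and in the noiseless limit of SI.3, we rescale $\Psi$ so that $\varepsilon=1$. We write $X+x$ for the list $X$ with $x$ appended. Repetitions are allowed.

## SI.1 Proof of the Equal-Area Inequalities

### SI.1.1 A positive definite kernel

Let $h(X)=\log\det(I+K_X)$, where $K_X$ is the Gram matrix of $X$, and let $h(\emptyset)=0$. The Schur complement formula gives

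$$
h(X+x)-h(X)=\log(1+v_X(x)),\qquad\text{so}\qquad 0\le h(X)\le\sum_{x\in X}K(x,x).\tag{S1}
$$

Define $u_X(x)=G_X^{1/2}\Psi(x)/\sqrt{1+v_X(x)}$, which has norm less than $1$. By the Sherman–Morrison formula,

$$
v_{X+x'}(x)=v_X(x)-\frac{(\Psi(x)^\top G_X\Psi(x'))^2}{1+v_X(x')}.
$$

Therefore

$$
j_X(x,x'):=\log\frac{1+v_X(x)}{1+v_{X+x'}(x)}=-\log\big(1-\langle u_X(x),u_X(x')\rangle^2\big).\tag{S2}
$$

This kernel is symmetric and satisfies $0\le j_X(x,x')\le K(x,x)$. By (S1), it equals $h(X+x)+h(X+x')-h(X+x+x')-h(X)$.

**Lemma S1.** *Let $\delta$ be a finite signed measure with $\int K(x,x)\,d|\delta|<\infty$. For every $X$ we have $\iint j_X\,d\delta\,d\delta\ge0$, with equality if and only if $\delta\simeq0$.*

*Proof.* Expand the logarithm in (S2). The terms are nonnegative and their sum is $|\delta|\otimes|\delta|$-integrable, so we may integrate termwise:

$$
\iint j_X\,d\delta\,d\delta=\sum_{k\ge1}\frac1k\Big\|\int u_X(x)^{\otimes2k}\,d\delta(x)\Big\|^2\ge0 .
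$$

If $\delta\simeq0$, the double integral vanishes, because $j_X(\cdot,x')$ is a bounded even function of $\Psi$ that is zero at $\Psi=0$.

Conversely, suppose every tensor in the sum vanishes. The cosine series gives $\int(\cos\langle a,u_X\rangle-1)\,d\delta=0$ for every vector $a$. The symmetrized image of $\delta$ under $u_X$ thus has a constant Fourier transform. A finite signed Borel measure on a separable Hilbert space is determined by its Fourier transform, so this image is a multiple of the point mass at $0$. Finally,

$$
\Psi=G_X^{-1/2}u_X\big/\sqrt{1-\|u_X\|^2}
$$

is an odd measurable function of $u_X$. Every bounded even function of $\Psi$ that vanishes at $0$ therefore has $\delta$-integral zero. ∎

### SI.1.2 Fixed sample size

Put $n=P+1$ and $F(p)=\int h\,dp^{\otimes n}$. Telescoping (S1) gives

$$
F(p)=\sum_{k=0}^PL_k(p)=A_P(p)+nL_P(p).
$$

Let $\delta=q-p$ and $\phi(u)=F(p+u\delta)$, a polynomial in $u$. Since $\delta$ has total mass zero, terms that do not depend on a variable integrated against $\delta$ vanish. Using the symmetry of $h$, we obtain for $u\in[0,1]$

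$$
\phi'(0)=n\big[L_P(p\to q)-L_P(p)\big],\qquad
\phi''(u)=-n(n-1)\,\mathbb E_{X\sim(p+u\delta)^{\otimes(n-2)}}\iint j_X\,d\delta\,d\delta .
$$

By Lemma S1, $\phi$ is affine if $p\simeq q$ and strictly concave otherwise. The inequality $\phi(1)\le\phi(0)+\phi'(0)$ reads

$$
A_P(q)+nL_P(q)\le A_P(p)+nL_P(p\to q).
$$

This proves Proposition 1(a) with its equality case.

For (4), put $\psi(u)=F((1-u)q+ur)$. The gap in the last inequality for the pair $(p_u,q)$ is $\psi(u)-u\psi'(u)-\psi(0)=O(u^2)$. ∎

### SI.1.3 Poisson sample size

For $\mu=ap+bq$ with $a,b\ge0$, let $\mathbb E_\mu$ denote expectation over a Poisson sample of intensity $\mu$:

$$
\mathbb E_\mu\varphi=e^{-a-b}\sum_{n\ge0}\frac1{n!}\int\varphi\,d\mu^{\otimes n}.
$$

Suppose $\varphi$ is symmetric and $|\varphi(X)|\le c+\sum_{x\in X}K(x,x)$. The series then converges locally uniformly for $(a,b)\in\mathbb C^2$, so it is entire. Differentiating termwise in a direction $\delta$ in the span of $p$ and $q$ gives

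$$
D_\delta\,\mathbb E_\mu\varphi=\int\mathbb E_\mu\big[\varphi(X+x)-\varphi(X)\big]\,d\delta(x).
$$

Define

$$
\mathcal F(\mu)=\mathbb E_\mu h,\qquad \ell_\mu(x)=\mathbb E_\mu\log(1+v_X(x)),\qquad J_\mu(\nu,\delta)=\mathbb E_\mu\iint j_X\,d\nu\,d\delta,
$$

where $\nu$ also lies in that span. Applying the derivative formula to $h$ and to the bounded function $X\mapsto\int\log(1+v_X)\,d\nu$ gives

$$
D_\delta\mathcal F(\mu)=\int\ell_\mu\,d\delta,\qquad D_\delta\int\ell_\mu\,d\nu=-J_\mu(\nu,\delta).\tag{S3}
$$

The first identity shows that $\mathcal F(Pp)=\int_0^P\mathcal L_t(p)\,dt=\mathcal A_P(p)+P\mathcal L_P(p)$.

By the second identity and Lemma S1, $\mathcal F$ is strictly concave on the segment from $Pp$ to $Qq$ unless $Pp\simeq Qq$, in which case it is affine. Its tangent inequality at $Pp$ is

$$
\mathcal F(Qq)\le\mathcal F(Pp)+Q\mathcal L_P(p\to q)-P\mathcal L_P(p)=\mathcal A_P(p)+Q\mathcal L_P(p\to q).
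$$

Substituting $\mathcal F(Qq)=\mathcal A_Q(q)+Q\mathcal L_Q(q)$ proves Proposition 1(b). ∎

## SI.2 Chains of Beneficial Shifts

We prove Proposition 1(c). By (2), the area decreases strictly at each step of a chain, which gives one direction.

For the other, write $\mathcal A(\mu)=\mathcal F(\mu)-\int\ell_\mu\,d\mu$, so that $\mathcal A(Pp)=\mathcal A_P(p)$. By (S3),

$$
D_\delta\mathcal A(\mu)=J_\mu(\mu,\delta).\tag{S4}
$$

**Growth of the area.** Let $r$ be any distribution as in Section 2.1. Then $r\not\simeq0$, so $\frac d{dt}\mathcal A_t(r)=tJ_{tr}(r,r)>0$ for $t>0$. By (S3), $\mathcal L_t(r)$ is decreasing.

Let $\eta_k$ be the eigenvalues of $C_r$, which are summable. We have $h(X)=\log\det G_X^{-1}$. Hadamard's inequality in an eigenbasis of $C_r$, followed by Jensen's inequality, gives

$$
\mathcal L_t(r)\le\frac{\mathcal F(tr)}t\le\frac1t\sum_k\log(1+t\eta_k)\longrightarrow0 .
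$$

For $t\ge T$ we have $\mathcal A_t(r)\ge\mathcal F(Tr)-T\mathcal L_t(r)$. Hence

$$
\lim_{t\to\infty}\mathcal A_t(r)\ \ge\ \mathcal F(Tr)\ \ge\ \mathbb E_{Tr}\log\Big(1+\sum_{x\in X}K(x,x)\Big),
$$

and the right side tends to infinity with $T$. So $t\mapsto\mathcal A_t(r)$ is an increasing bijection of $[0,\infty)$.

**Construction of the chain.** Suppose $\Delta=\mathcal A_P(p)-\mathcal A_Q(q)>0$. For $u\in[0,1]$, put $r_u=(1-u)p+uq$ and let $t(u)>0$ be the unique solution of

$$
\mathcal A_{t(u)}(r_u)=\mathcal A_P(p)-u\Delta .
$$

Then $t(0)=P$ and $t(1)=Q$, and $t$ is smooth by the implicit function theorem. Set $\mu_u=t(u)r_u$ and

$$
W(u,u')=\int\ell_{\mu_u}\,d\mu_{u'}=t(u')\,\mathcal L_{t(u)}(r_u\to r_{u'}).
$$

This function is smooth on $[0,1]^2$. By (S3) and (S4), on the diagonal

$$
\partial_uW(u,u')\big|_{u'=u}=-J_{\mu_u}(\mu_u,\dot\mu_u)=-\frac d{du}\mathcal A(\mu_u)=\Delta>0 .
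$$

By uniform continuity, there is an integer $m$ such that $\partial_uW>0$ whenever $|u-u'|\le1/m$. Thus $W(\frac{i-1}m,\frac im)<W(\frac im,\frac im)$ for $i=1,\dots,m$. The pairs $(r_{i/m},t(i/m))$ form the required chain. ∎

## SI.3 Squared Error and Scaling Laws

**Proof of Corollary 1.** Since $v\ge\log(1+v)$, we have $E_P(p\to q)\ge L_P(p\to q)$, and (5) follows from (1). On $[0,s]$, concavity gives $\log(1+v)\ge v\log(1+s)/s$, which is the first bound on $\chi_P$.

Now let $K$ be continuous on a compact metric space, and fix $\tau\in(0,1)$. Partition the space into finitely many Borel cells within which $\|\Psi(x)-\Psi(x')\|^2\le\tau$. If the cell of $x$ contains at least $1/\tau$ training inputs, the mean of their labels predicts $\bar f(x)$ with mean squared error at most $2\tau$. Hence $v_X(x)\le2\tau$.

This holds for all cells of positive $q$-mass except on an event of probability $O(e^{-cP})$, for some $c>0$. Since $K$ is bounded and $\log(1+v)\ge v(1-v/2)$,

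$$
L_P(q)\ge(1-\tau)E_P(q)-O(e^{-cP}).
$$

Let $e$ be a unit eigenvector of $C_q$ with eigenvalue $\eta>0$. The Cauchy–Schwarz and Jensen inequalities give

$$
E_P(q)\ge\eta\,\mathbb E\,e^\top G_Xe\ge\frac\eta{\mathbb E\,e^\top G_X^{-1}e}=\frac{\eta}{1+P\eta}.
$$

The exponential term is therefore negligible, and $\liminf\chi_P(q)\ge1-\tau$. Let $\tau\to0$. ∎

**Proof of Corollary 2.** Let $N_t$ be Poisson with mean $t$. Put $T=P+P^{2/3}$ and $\pi_P=\Pr(N_T<P)$, so that $\pi_P\le\exp(-P^{4/3}/(2T))$. Adding a training input never increases $v_X$, and hence

$$
\mathcal L_T(p\to q)\le(1-\pi_P)L_P(p\to q)+\pi_PL_0(q).\tag{S5}
$$

(a) For either distribution, Corollary 1 gives $L_k\sim ck^{-\beta}$. Boundedness and Poisson concentration then give $\mathcal L_t\sim ct^{-\beta}$, and integration gives $\mathcal A_t\sim\frac{\beta c}{1-\beta}t^{1-\beta}$.

With $Q$ as in the statement, $\mathcal A_T(p)-\mathcal A_Q(q)=o(Q^{1-\beta_q})$. So (2) yields $\mathcal L_T(p\to q)\ge(1-o(1))c_qQ^{-\beta_q}$. Since $\pi_P$ decays faster than any power of $P$, the claim follows from (S5) and $E_P\ge L_P$.

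(b) Restore $\varepsilon$. Adding the same constant to all losses leaves (2) unchanged, so (2) holds for the pointwise loss $\log(\varepsilon^2+v_X(x))$. As $\varepsilon\downarrow0$, the operator $G_X$ decreases to the projection orthogonal to the training features. The pointwise loss therefore decreases to its noiseless value, and it is at most $K(x,x)$ when $\varepsilon\le1$. Monotone convergence applies to every loss and every integral of losses in (2).

By assumption and monotonicity in $k$, the limiting in-distribution losses are

$$
\log g_k=\log c-\beta\log(k+1)+r_k,
$$

with $r_k$ bounded and tending to zero. The in-distribution terms of (2) thus have finite limits. So (2) and (S5) hold with $\log g_k$ in place of $L_k$.

Jensen's inequality and $\mathbb E(N_t+1)^{-1}\le1/t$ give $\log t\le\mathbb E\log(N_t+1)\le\log(t+1)$. Hence $\mathcal L_t=\log c-\beta\log t+o(1)$ and $\mathcal A_t=\beta t+o(t)$. Taking $Q=\beta_pT/\beta_q$ in (2) gives

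$$
\mathcal L_T(p\to q)\ge\log c_q-\beta_q\log(\beta_pT/\beta_q)-o(1).
$$

Since $T/P\to1$ and $\pi_P\log P\to0$, inequality (S5) now gives (6). ∎

## SI.4 The Replica Formula

We prove Proposition 2. Put $z=P/\kappa$. Let $\kappa'$, $z'=Q/\kappa'$ and $H=(I+z'C_q)^{-1}$ be the corresponding quantities for training on $q$.

(a) The identity $zC_pG^2=G-G^2$ gives

$$
\kappa(1-\gamma)=\lambda+\operatorname{Tr}C_pG^2,\qquad\kappa\gamma'=\operatorname{Tr}C_q(G-G^2).
$$

After averaging with $\lambda=\varepsilon^2$, we get $V=\kappa\gamma'$ and $B=\operatorname{Tr}C_qG^2$. Thus $\hat E_P(p\to q)=\operatorname{Tr}C_qG$ and $\varepsilon^2+\hat E_P(p)=\kappa$.

In terms of the eigenvalues $\eta_k$ of $C_p$, we have $\kappa=\lambda+\sum_k\eta_k/(1+z\eta_k)$, and $P=z\kappa$ is an increasing bijection of $z\in[0,\infty)$. Differentiating the integral that defines $\hat A$ gives

$$
\frac{d\hat A}{dz}=-P\frac{d\log\kappa}{dz}=\sum_k\frac{z\eta_k^2}{(1+z\eta_k)^2}=\frac d{dz}\operatorname{Tr}(G-I-\log G).
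$$

Both $\hat A$ and the trace vanish at $z=0$, so they agree.

The operator $R=H^{-1/2}GH^{-1/2}$ is positive and invertible, and $R-I$ is trace class. Hence $\operatorname{Tr}(R-I)\ge\log\det R$, that is,

$$
\operatorname{Tr}(G-H)+z'\operatorname{Tr}C_q(G-H)\ge\operatorname{Tr}\log G-\operatorname{Tr}\log H .
$$

Rearranging gives $z'\,[\hat E_Q(q)-\hat E_P(p\to q)]\le\hat A_P(p)-\hat A_Q(q)$, as claimed.

(b) The vector $(I-H)\bar w$ minimizes $z'(w-\bar w)^\top C_q(w-\bar w)+\|w\|^2$. Any $w$ with a smaller first term must have a larger second term. Apply this to $w=(I-G)\bar w$.

As a function of $z$, the in-distribution bias is $b(z)=\bar w^\top C_p(I+zC_p)^{-2}\bar w$. Integrating mode by mode gives $\int_0^z[b(t)-b(z)]\,dt=\|(I-G)\bar w\|^2$. ∎

## SI.5 Uniqueness of the Logarithm

**Proposition 3.** *Let $\varphi\in C^1([0,\infty))$ and $L^\varphi_P(p\to q)=\mathbb E_X\int\varphi(v_X)\,dq$. Suppose $\varphi$ is not of the form $a+b\log(\varepsilon^2+v)$. Then for every $P\ge1$ there are a kernel on a finite set and distributions $p,q$ with*

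$$
L_P^\varphi(p\to q)<L_P^\varphi(q\to q)\qquad\text{and}\qquad L_P^\varphi(q\to p)<L_P^\varphi(p\to p).
$$

*Proof.* The function $\omega(v)=(1+v)\varphi'(v)$ is not constant. Choose $a_1,a_2\ge0$ such that $\omega_1<\omega_2$, where $\omega_i=\omega(a_i)$. Take $\alpha_2=1$ and $\alpha_1>1$ with $\alpha_1\omega_1<\omega_2$.

Let $e_1,e_2,\xi_1,\dots,\xi_N$ be orthonormal and let $\tau>0$. The inputs are triples $(i,j,k)\in\{1,2\}^2\times\{1,\dots,N\}$, with features

$$
\Psi(i,j,k)=\sqrt{\tau\alpha_i(1+a_i)}\;e_j+\sqrt{a_i}\;\xi_k .
$$

Let $p$ be uniform on the triples with $i=j$, and $q$ uniform on those with $i\ne j$. Exchanging $e_1$ and $e_2$ exchanges $p$ and $q$, so it suffices to prove the first inequality.

With probability tending to one as $N\to\infty$, the training inputs and the test input $x=(i,j,k)$ have distinct last indices. On this event the $\xi$-components act as independent label noise, and

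$$
v_X(x)=a_i+\frac{\tau\alpha_i(1+a_i)}{1+\tau S},
$$

where $S$ is the sum of $\alpha_{i'}$ over the training inputs $(i',j',k')$ with $j'=j$. By the mean value theorem, as $\tau\to0$,

$$
\varphi(K(x,x))-\varphi(v_X(x))=\tau^2\alpha_i\omega_iS+o(\tau^2).
$$

Given $x$, the mean of $S$ is $P\alpha_i/2$ under matched training and $P\alpha_{3-i}/2$ under mismatched training. The losses are bounded uniformly in $N$, so

$$
\lim_{N\to\infty}\big[L^\varphi_P(p\to q)-L^\varphi_P(q\to q)\big]=\frac{P\tau^2}4(\alpha_1-\alpha_2)(\alpha_1\omega_1-\alpha_2\omega_2)+o(\tau^2).
$$

This is negative for small $\tau$. Fix such a $\tau$ and take $N$ large. ∎

## SI.6 The Largest Mutual Benefit in Squared Error

**Proposition 4.** *Consider kernels with $K(x,x)\le s\varepsilon^2$.*

*(a) Every cycle satisfies*

$$
\sum_iE_P(p_{i+1}\to p_i)\ge\frac{\log(1+s)}s\sum_iE_P(p_i).
$$

*(b) Every pair satisfies*

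$$
E_P(p\to q)+E_P(q\to p)\ge\frac{2\sqrt{1+s}}{2+s}\,\big[E_P(p)+E_P(q)\big].
$$

*(c) For $s>1$, $n\ge2$ and all sufficiently large $P$, some such kernel on a finite set has a cycle of length $n$ with*

$$
E_P(p_{i+1}\to p_i)\le e\,n\,s^{1/n-1}E_P(p_i)\quad\text{for every }i.
$$

Taking $n=\lceil\log s\rceil$ and $n=2$ in (c) shows that (a) and (b) are optimal up to absolute constants as $s\to\infty$.

*Proof.* (a) Sum (5) around the cycle.

(b) Put $\theta=1+s$ and $c=2\sqrt\theta/(1+\theta)\le1$. Let $\bar G_k=\mathbb E\,G_X$ for $k$ samples from $p$. We first show that

$$
\bar G_P^{-1}-I\ \preceq\ PC_p\ \preceq\ \theta\,(\bar G_P^{-1}-I).\tag{S6}
$$

The left inequality follows from operator convexity of the inverse; it is an operator form of the bound of Opper and Vivarelli [18]. For the right one we use the one-sample update, as in [19]. The Sherman–Morrison formula, the bound $1+v_X\le\theta$ and the inequality $\mathbb E[G_XC_pG_X]\succeq\bar G_kC_p\bar G_k$ give

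$$
\bar G_{k+1}\preceq\bar G_k-\theta^{-1}\bar G_kC_p\bar G_k\preceq(\bar G_k^{-1}+C_p/\theta)^{-1}.
$$

The last step uses $I-M\preceq(I+M)^{-1}$ for $M\succeq0$. Inverting and iterating proves (S6).

Let $G=\bar G_P$, and let $H$ be the same operator for $q$. The self-adjoint operator $G^{-1/2}HG^{-1/2}$ differs from $I$ by a trace-class operator. It thus has an orthonormal eigenbasis $e_j$, with eigenvalues $r_j>0$. Setting $w_j=G^{1/2}e_j$, we have

$$
G=\sum_jw_jw_j^\top,\qquad H=\sum_jr_jw_jw_j^\top,\qquad w_j^\top G^{-1}w_j=1,\qquad w_j^\top H^{-1}w_j=1/r_j .
$$

Put $a_j=Pw_j^\top C_pw_j$, $b_j=Pw_j^\top C_qw_j$ and $m_j=\|w_j\|^2$. The claim becomes $\sum_j(r_ja_j+b_j)\ge c\sum_j(a_j+r_jb_j)$, and we prove it termwise. Dropping the index, (S6) gives

$$
1-m\le a\le\theta(1-m),\qquad 1/r-m\le b\le\theta(1/r-m).
$$

If $r\le1$, then $b\ge(1-m)/r\ge a/(\theta r)$ and $1-cr\ge0$. Hence

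$$
a(r-c)+b(1-cr)\ge\frac a{\theta r}\big(\sqrt\theta\,r-1\big)^2\ge0 .
$$

If $r\ge1$, then $a\ge1-rm\ge rb/\theta$ and $r-c\ge0$. Hence

$$
a(r-c)+b(1-cr)\ge\frac b\theta\big(r-\sqrt\theta\big)^2\ge0 .
$$

(c) Take orthonormal vectors $e_i$ indexed modulo $n$, and put $\sigma_k=s^{1-k/n}$. Under $p_i$, the feature is $\sqrt s\,e_i$ with probability $1/P$. Otherwise it is uniform among the vectors

$$
\sqrt{(n-1)\sigma_k/P}\;e_{i-k},\qquad 1\le k\le n-1 .
$$

For $P\ge n$ all squared norms are at most $s$, and all the operators involved are diagonal.

As $P\to\infty$, the entry of $PC_{p_i}$ at $e_{i-k}$ tends to $\sigma_k$ for $0\le k\le n-1$. For $k\ge1$, the corresponding entry of $\mathbb E\,G_X$ tends to $1/(1+\sigma_k)$ by the law of large numbers. For $k=0$ it lies between $(1-1/P)^P$ and $1$. Since $e_{i-k}=e_{(i+1)-(k+1)}$,

$$
\liminf_{P\to\infty}PE_P(p_i)\ge\frac se,\qquad
\limsup_{P\to\infty}PE_P(p_{i+1}\to p_i)\le\sum_{k=0}^{n-2}\frac{\sigma_k}{1+\sigma_{k+1}}+\sigma_{n-1}<n\,s^{1/n}.
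$$

Dividing these bounds proves (c). ∎
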